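# Doubly-Competitive Distribution Estimation at the Exact Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

A doubly-competitive estimator approaches the loss of the best natural estimator, and does so faster when the distribution is simple. Hao and Orlitsky measured simplicity by the number $D_\Phi$ of distinct multiplicities in a sample of size $n$, and achieved excess KL loss $D_\Phi\cdot\mathrm{polylog}(n)/n$. This paper determines the dependence on $D_\Phi$ up to absolute constants. We give a linear-time estimator whose excess loss is $\mathcal O((D_\Phi+\log^3 n)/n)$ with high probability, and show that the additive $\log^3 n$ is necessary. Over distributions on $k$ symbols with $\mathbb E[D_\Phi]\le d$, the min-max expected excess loss has order
$$\frac{d+\sqrt d\,\min\{d,\log n,\log k\}^{3/2}}{n},$$
and one estimator attains it for all $d$ simultaneously.

## 1 Outline

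Section 2 states the results and compares them with earlier work, and Section 3 constructs the estimator. Sections 4 and 5 prove the upper bounds, in probability and in expectation. Section 6 proves the matching lower bound. Section 7 deduces that the remaining logarithms cannot be improved.

## 2 Results

**Setting** Let $X^n$ be an i.i.d. sample of fixed size $n\ge2$ from $p\in\Delta_k$, the set of distributions over $[k]$, where $k\ge 2$. Let $N_x$ be the multiplicity of symbol $x$. Write $\Phi_\mu$ for the number of symbols of multiplicity $\mu$, $M_\mu$ for their total probability, and
$$D_\Phi:=|\{\mu\ge1:\Phi_\mu>0\}|\le\min\{k,\sqrt{2n}\}.$$
An estimate is *natural* if symbols of equal multiplicity receive equal probability. The *excess loss* of $\hat p$ and its expectation are
$$\tilde\ell(p,\hat p):=\mathrm{KL}(p\|\hat p)-\min_{q\text{ natural}}\mathrm{KL}(p\|q),\qquad \tilde r_n(p,\hat p):=\mathbb E\,\tilde\ell(p,\hat p).$$
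The minimizing $q$ may depend on both $p$ and the sample. If $\hat p$ is natural and gives total mass $\hat M_\mu$ to multiplicity $\mu$, then $\tilde\ell(p,\hat p)=\sum_\mu M_\mu\log(M_\mu/\hat M_\mu)$ [3].

**Prior work** Acharya et al. [4] and Orlitsky and Suresh [3] obtained worst-case excess loss $\tilde{\mathcal O}(\min\{k,\sqrt n\}/n)$. Theorem 1 of Hao and Orlitsky [1] strengthened this to $\tilde{\mathcal O}(D_\Phi/n)$, with probability $1-\mathcal O(n^{-8})$. Their proof charges $\log^4n/n$ or $\log^5 n/n$ to each observed multiplicity, and $\log^6n/n$ to the unseen symbols. In [2] they proved a lower bound $\Omega(d/n)$ for distributions with $D_\Phi=\mathcal O(d+\log n)$, leaving a polylogarithmic gap. Han et al. [5] compete with the weaker permutation-invariant oracle and obtain worst-case regret $\tilde{\mathcal O}(\min\{n^{-2/3},k/n\})$.

**New results** Section 3 defines a randomized natural estimator $\hat p^L$ with an integer parameter $L$. Throughout, $c$ and $C$ denote positive absolute constants, which we do not optimize. The first theorem removes every logarithm multiplying $D_\Phi$.

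**Theorem 1.** *Let $L=\lceil\log n\rceil$. For every $k$ and $p\in\Delta_k$, with probability at least $1-Cn^{-10}$,*
$$\tilde\ell(p,\hat p^L)\le C\,\frac{D_\Phi+\log^3n}{n}.$$

For the expected loss, we let the data choose $L$. Define
$$H_j:=|\{x:N_x\ge j\}|,\qquad \hat L:=1+\min\{j\ge1:H_j\le e^j\},$$
and
$$\psi(d):=d+\sqrt d\,\min\{d,\log n,\log k\}^{3/2}.$$

**Theorem 2.** *For every $p\in\Delta_k$, we have $\tilde r_n(p,\hat p^{\hat L})\le C\,\psi(\mathbb E[D_\Phi])/n$.*

**Theorem 3.** *Let $n\ge C$ and $2\le d\le\min\{k,\sqrt{2n}\}$. For every estimator $\hat p$, there is a $p\in\Delta_k$ with $\mathbb E[D_\Phi]\le d$ and $\tilde r_n(p,\hat p)\ge c\,\psi(d)/n$.*

For $k\ge\sqrt{2n}$, the min-max excess loss therefore has three regimes.

| Range of $d$ | Min-max expected excess loss |
|---|---|
| $2\le d\le\log n$ | $\Theta(d^2/n)$ |
| $\log n\le d\le\log^3n$ | $\Theta(\sqrt d\,(\log n)^{3/2}/n)$ |
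| $\log^3n\le d\le\sqrt{2n}$ | $\Theta(d/n)$ |

Thus the upper bound of [1] and the lower bound of [2] both improve. In particular, no estimator achieves $\mathcal O(\mathbb E[D_\Phi]/n)$ for all distributions.

**Corollary 1.** *For all sufficiently large $n$:*

(a) $\displaystyle\inf_{\hat p}\sup_{p\in\Delta_k}\frac{n\,\tilde r_n(p,\hat p)}{\mathbb E[D_\Phi]}=\Theta(\log\min\{n,k\})$.

(b) *Fix $C'>0$. Suppose an estimator satisfies $\tilde\ell\le(C'D_\Phi+A_n)/n$ with probability at least $1-n^{-2}$ for every $p\in\Delta_n$, where $A_n\ge0$. Then $A_n=\Omega_{C'}(\log^3n)$.*

Structural guarantees improve as well. For example, [1] shows that $p_x\le\beta x^{-\alpha}$ implies $\mathbb E[D_\Phi]=\mathcal O_{\alpha,\beta}(n^{1/(\alpha+1)})$. Theorem 2 then gives $\mathcal O_{\alpha,\beta}(n^{-\max\{\alpha/(\alpha+1),1/2\}})$, with no logarithmic factor.

**Techniques** As in [1, 4], we estimate the ratio of consecutive expected prevalences, which goes back to Good [6] and Robbins [7]. Regularizing its denominator is standard in empirical Bayes [8]. Lemma 8 is a discrete version of the differentiation-matrix argument of Chen and Wu [9], and uses a classical bound for triangular matrices (see [10]). The second half of the lower bound follows the prior-perturbation strategy of Polyanskiy and Wu [11], who proved that Poisson empirical Bayes incurs polylogarithmic regret. The main task here is to charge every error to the occupied multiplicities. We do this with an information inequality and with polynomial fits whose degrees follow the lengths of the occupied regions.

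## 3 The Estimator

**Parameters** Let $K$ be a sufficiently large absolute constant. For $\mu\ge1$, set
$$\epsilon_\mu:=\sqrt{L/\mu},\qquad \tau_\mu:=1+L\epsilon_\mu,\qquad w_\mu:=\lceil1/\epsilon_\mu\rceil,\qquad \mu_0:=\lceil K\sqrt L\rceil^2.$$
Note that $w_\mu\tau_\mu\ge w_\mu+L$, and that $K\epsilon_\mu\le1$ for $\mu\ge\mu_0$. Write $\nabla g(\mu):=g(\mu+1)-g(\mu)$. Intervals of multiplicities contain only integers.

**Splitting the alphabet** Give each symbol an independent uniform color in $\mathbb Z_4$. The estimator runs four rounds. In round $j$, the symbols of colors $j,j+1,j+2,j+3$ are called *target*, *pilot*, *fit*, and *idle*, respectively. Superscripts restrict a quantity to the symbols with that role. Each round has the following three steps.

**Locating the occupied regions** For $\mu\ge\mu_0$, let
$$\tilde F(\mu):=\tau_\mu+\frac1{w_\mu}\sum_{\nu=\mu}^{\mu+w_\mu-1}\Phi^{\rm pil}_\nu .$$
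A bin $[i^2,(i+1)^2)$ with $i^2\ge\mu_0$ is *active* if $\tilde F(\mu)>K\tau_\mu$ somewhere in it. Consider each maximal run of consecutive active bins. If it has fewer than $\lceil\sqrt L\rceil$ bins, it forms one *segment*. Otherwise, cut it by a fixed rule into segments of between $\lceil\sqrt L\rceil$ and $2\lceil\sqrt L\rceil$ bins.

**Fitting polynomials** For a segment $Q$ with left endpoint $a$, put $\epsilon:=\epsilon_a$ and
$$r:=\lceil K\epsilon|Q|\rceil,\qquad \Omega:=[a/2,2a],\qquad W(\mu):=\max_{\nu\in Q}\frac{e^{-K\epsilon|\mu-\nu|}}{\tilde F(\nu)}\quad(\mu\in\mathbb Z).$$
Let $\hat P$ minimize $\sum_{\mu\in\mathbb Z}W(\mu)\big(3\Phi^{\rm fit}_\mu\mathbb 1_{\mu\in\Omega}-P(\mu)\big)^2$ over polynomials $P$ of degree less than $r$. For $\mu\in Q$, let $\hat u(\mu)$ be
$$\frac{\nabla\hat P(\mu)}{\max\{\hat P(\mu),0\}+\tau_\mu}\quad\text{clipped to}\quad[-K\epsilon_\mu/2,\,K\epsilon_\mu/2].$$
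Outside the segments, let $\hat u(\mu):=0$.

**Estimating the masses** Set
$$\hat S^{\rm tar}_\mu:=\begin{cases}(\mu+1)\Phi^{\rm tar}_{\mu+1}+L,&\mu<\mu_0,\\ (\mu+1)(1+\hat u(\mu))\,\Phi^{\rm tar}_\mu,&\mu\ge\mu_0.\end{cases}$$

**Output** Let $\hat S_\mu$ be the sum of $\hat S_\mu^{\rm tar}$ over the four rounds. The estimate is the distribution $\hat p^L_x\propto\hat S_{N_x}/\Phi_{N_x}$.

**Running time** Each active bin contains a $\mu$ whose averaging window holds at least $w_\mu+L$ symbols, all of multiplicity at least $\mu$. A symbol can serve at most two bins in this way. Hence
$$a\le n^{2/3}L^{1/3}\ \text{ for every segment},\qquad \sum_Q aL\le2n.\tag{1}$$
Since $W$ has geometric tails, a fit takes $\mathcal O(ar+r^3)$ operations, and $r=\mathcal O(L)$. For $L\le\log n+3$, which covers both theorems, the estimates for all multiplicities take $\mathcal O(n)$ real-arithmetic operations once the multiplicities are known.

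## 4 Proof of Theorem 1

**Proof sketch** Under Poisson sampling, let $f(\mu)=\mathbb E[\Phi_\mu]$. Lemma 6 shows that a genie who knows $f$ pays on average a constant per occupied multiplicity, in units of $1/n$. The same lemma bounds the cost of dropping the correction $\hat u$ where $f(\mu)=\mathcal O(\tau_\mu)$. On a segment $Q$, each of the $r$ fitted coefficients costs $\mathcal O(L)$, for a total of $\mathcal O(\tau_a|Q|)$. An occupied multiplicity therefore costs about $\tau_\mu=1+L^{3/2}/\sqrt\mu$, and any $d$ of them cost $\mathcal O(d+\sqrt d\,L^{3/2})$. Finally, the idle symbols let us return to a fixed sample size while losing only a constant factor.

We write $\lesssim$ and $\asymp$ for comparisons up to absolute constants, which may depend on $K$. The constants $C_0,C_1,C_2\ge1$ below do not depend on $K$, and $K$ is chosen large relative to them.

### Probabilistic Tools

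Put $\lambda_x:=np_x$ and $S_\mu:=nM_\mu$. Let $\mathrm{kl}(a,b):=a\log(a/b)-a+b$, with $\mathrm{kl}(0,0)=0$. This function is convex and homogeneous, hence subadditive. With $\Delta=\sqrt a-\sqrt b$,
$$\Delta^2\le\mathrm{kl}(a,b)\le(a-b)^2/b\le8\Delta^2+2\Delta^4/b.\tag{2}$$
Applying $\log z\le z-1$ to the normalizing factor gives
$$n\,\tilde\ell(p,\hat p^L)\le\sum_{\mu\ge0}\mathrm{kl}(S_\mu,\hat S_\mu).\tag{3}$$

Let $X$ be Poisson, or a sum of independent $[0,1]$-valued variables. The Chernoff bound and (2) give, for either sign,
$$\Pr\big(\pm(\sqrt X-\sqrt{\mathbb EX})\ge t\big)\le e^{-t^2}.\tag{4}$$
If $X_1,\dots,X_m$ are negatively associated and each satisfies (4), then
$$\Pr\Big(\sum_i(\sqrt{X_i}-\sqrt{\mathbb EX_i})^2\ge4(m+t)\Big)\le2e^{-t}.\tag{5}$$
Indeed, each $\exp(\frac12(\sqrt{X_i}-\sqrt{\mathbb EX_i})_+^2)$ is increasing in $X_i$ and has mean at most $2$. Their product has mean at most $2^m$, and the same holds for the negative parts.

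Multinomial counts are negatively associated. So are the occupancy indicators of independently placed balls, and increasing functions of disjoint sets of those indicators [12]. We also use two published inequalities.

**Lemma 1.** (a) (Talagrand's inequality; see [13].) *Let $\xi=\sum_x\xi_x$ be a sum of independent centered vectors in a Euclidean space. Suppose $\|\xi_x\|\le b$, and $\sum_x\mathbb E\langle\xi_x,v\rangle^2\le\sigma^2$ for all unit vectors $v$. Then $\|\xi\|\le C(\mathbb E\|\xi\|+\sigma\sqrt t+bt)$ with probability at least $1-e^{-t}$.*

(b) [14] *Let $Z\ge0$ be a bounded function of independent variables, and let $Z'_x$ be its value after resampling the $x$th variable. Suppose $\sum_x\mathbb E'(Z-Z'_x)_+^2\le\alpha Z$, where $\mathbb E'$ averages over the resampling. Then $\Pr(Z>\mathbb EZ+s)\le\exp(-s^2/(4\alpha\mathbb EZ+2\alpha s))$.*

Under *Poisson sampling*, the $N_x\sim\mathrm{Poi}(\lambda_x)$ are independent. Write $\pi_\lambda(\mu):=e^{-\lambda}\lambda^\mu/\mu!$, and recall that $\pi_\lambda(\mu)\le\lambda^{-1/2}$.

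**Lemma 2.** *For $G\subseteq[k]$, the fixed-size law of $(N_x)_{x\in G}$ has density at most $e\sqrt n$ with respect to its Poisson law. If $p(G)\le7/8$, the density is at most $C$.*

*Proof.* The density equals $\pi_{n(1-p(G))}\big(n-\sum_{x\in G}N_x\big)/\pi_n(n)$, and $\pi_n(n)\ge1/(e\sqrt n)$. □

### The Expected Profile

Until the last subsection, we work under Poisson sampling with an arbitrary finite family of intensities $\lambda_x>0$. Its *expected profile* is $f(\mu):=\sum_x\pi_{\lambda_x}(\mu)$. Call an integer $L\ge1$ *admissible* if
$$\sum_{\mu\ge L}f(\mu)\le e^L.$$
Fix an admissible $L$ and a number $\Lambda\ge1+\sum_{\mu\ge1}\min\{1,f(\mu)\}$. Both conditions pass to subfamilies. Set
$$\Psi:=\Lambda+\sqrt\Lambda\,L^{3/2}+L^2,\qquad B:=\Lambda+L^3.$$
Call a random variable $Z\ge0$ *controlled* if
$$\Pr(Z>CB)\le Ce^{-10L}\qquad\text{and}\qquad\mathbb E\min\{Z,B\}\le C\Psi .$$
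We have $Be^{-10L}\lesssim\Psi\lesssim B$. The property is therefore preserved by constant multiples, by sums of boundedly many terms, and by changes on an event of probability $\mathcal O(e^{-10L})$. It is also preserved by a change of measure with bounded density.

The next three lemmas describe the shape of $f$.

**Lemma 3.** *At most $2e^L$ symbols have $\lambda_x\ge L$. For $t\ge2\sqrt L$,*
$$\sum_x\Pr\big(|\sqrt{N_x}-\sqrt{\lambda_x}|\ge t\big)\le3e^{2L-t^2/4}.$$

*Proof.* If $\lambda_x\ge L$, then $\Pr(N_x\ge L)\ge1/2$, which gives the first claim. By (4), these symbols contribute at most $4e^{L-t^2}$.

Any other symbol can deviate by $t$ only if $N_x\ge t^2$. For $\lambda<L\le\nu$, we have $\pi_\lambda(\nu)/\pi_\lambda(L)\le\pi_L(\nu)/\pi_L(L)\le e^L\pi_L(\nu)$. So the other symbols contribute at most $f(L)e^L\Pr(\mathrm{Poi}(L)\ge t^2)\le e^{2L-t^2/4}$. □

Call a pair $(x,\mu)$ *typical* if $|\sqrt\mu-\sqrt{\lambda_x}|<7\sqrt L$. By Lemma 3, the expected number of atypical pairs $(x,N_x)$ is at most $3e^{-10L}$.

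**Lemma 4.** *For $\mu\ge256L$ and $1\le j\le\mu$,*
$$|\nabla^jf(\mu)|\le\Big(C_0\sqrt{(L+j)/\mu}\Big)^j\,(1+f(\mu+j)).$$

*Proof.* Let $\nu=\mu+j$, so that $\nabla^j\pi_\lambda(\mu)=(-\partial_\lambda)^j\pi_\lambda(\nu)$. For complex $z$,
$$|\pi_{\lambda+z}(\nu)|\le\pi_\lambda(\nu)\exp\Big(|z|\,|\nu/\lambda-1|+\frac{\nu|z|^2}{2\lambda^2}\Big).$$
Suppose $\lambda\ge\mu/2\ge\nu/4$, and put $t=|\sqrt\lambda-\sqrt\nu|$. Then $|\nu/\lambda-1|\le6t/\sqrt\nu$. Cauchy's estimate on the circle $|z|=j\sqrt\nu/(t+\sqrt j)$ yields
$$|\nabla^j\pi_\lambda(\mu)|\le\big(e^{14}(t+\sqrt j)/\sqrt\nu\big)^j\,\pi_\lambda(\nu).$$
The symbols with $t^2\le2L$ give the term involving $f(\nu)$. At most $2e^L$ symbols have $\lambda\ge\mu/2$ and $t^2>2L$. For each of them, (4) gives
$$(t+\sqrt j)^j\pi_\lambda(\nu)\le j^{j/2}e^{t\sqrt j-t^2}\le(ej)^{j/2}e^{-L}.$$
Finally, apply Lemma 3 with deviation $\sqrt\mu/4$. The symbols with $\lambda<\mu/2$ contribute at most $3\cdot2^je^{-\mu/128}\le3\cdot2^j(64j/\mu)^{j/2}$. □

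Let $F(\mu):=f(\mu)+\tau_\mu$. For large $K$, the case $j=1$ gives, for all $\mu\ge\mu_0/2$,
$$|\nabla f(\mu)|\le C_1\epsilon_\mu(1+f(\mu)),\qquad|\nabla\log F(\mu)|\le C_1\epsilon_\mu\le1.\tag{6}$$

**Lemma 5.** *For integers $1\le s\le\mu/2$, we have $\max\{f(\mu-s),f(\mu+s)\}\ge e^{-s^2/\mu}f(\mu)$.*

*Proof.* The sequence $\mu!f(\mu)$ is log-convex, and $(\mu+s)!(\mu-s)!/\mu!^2\le(1+2s/\mu)^s$. □

### An Information Inequality

Define
$$\theta(\mu):=\frac{(\mu+1)f(\mu+1)}{f(\mu)},\quad V(\mu):=\sum_x\pi_{\lambda_x}(\mu)\frac{(\lambda_x-\theta(\mu))^2}{\mu+1},\quad I(\mu):=(\mu+1)\frac{(\nabla f(\mu))^2}{f(\mu)}.$$
Here $V$ measures the error of the genie that uses $\theta$, and $I$ measures the cost of replacing $\theta(\mu)$ by $\mu+1$. For an empty family, both are taken to be zero. Bounding them term by term loses a factor of $L$, but their weighted sums telescope.

**Lemma 6.**
$$\sum_{\mu\ge\mu_0}\frac{V(\mu)+I(\mu)\mathbb 1_{f(\mu)<1}}{1+f(\mu)}\lesssim\Lambda,\qquad\sum_{\mu\ge\mu_0}I(\mu)\frac{\tau_\mu^2}{F(\mu)^2}\lesssim\Psi.$$

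*Proof.* Let $J(\mu)=(\mu+1)\nabla f(\mu)$. Expanding the square gives
$$V(\mu)+I(\mu)=\sum_x\pi_{\lambda_x}(\mu)\frac{(\lambda_x-\mu-1)^2}{\mu+1}=\nabla J(\mu)+f(\mu+1).$$
Fix $t\ge1$ and put $G=t+f$. Dividing by $G(\mu+1)$ and using $J\nabla f=If$, we obtain
$$\frac{V(\mu)+tI(\mu)/G(\mu)}{G(\mu+1)}=\nabla\Big(\frac JG\Big)(\mu)+\frac{f(\mu+1)}{G(\mu+1)}.$$
The left side is nonnegative. Its sum over $\mu\ge0$ is at most $\Lambda$, since $-J(0)/G(0)\le1$ and $J(\mu)\to0$. Its sum over $\mu_0\le\mu\le\nu$ is $\mathcal O(\nu)$, since (6) gives $|J(\mu)|/G(\mu)\le\mu+1$. Also by (6), $G(\mu+1)\le2G(\mu)$ for $\mu\ge\mu_0$. Hence
$$\sum_{\mu_0\le\mu\le\nu}\Big(\frac{V}{t+f}+\frac{tI}{(t+f)^2}\Big)(\mu)\lesssim\min\{\Lambda,\nu\}.$$
Taking $t=1$ proves the first claim.

For the second, note that $t/(t+f)$ increases with $t$. When $\mu>L^3$, we have $\tau_\mu\le2$, so this range contributes $\mathcal O(\Lambda)$. When $4^{-s-1}L^3<\mu\le4^{-s}L^3$, use $t=2^{s+2}\ge\tau_\mu$. These ranges contribute a constant times
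$$\sum_{s\ge0}2^s\min\{\Lambda,4^{-s}L^3\}\lesssim\sqrt\Lambda\,L^{3/2}.\qquad\square$$

### The Pilot Estimator

Fix one round, and let $g$ be the expected profile of the non-pilot symbols.

**Lemma 7.** *With probability $1-\mathcal O(e^{-10L})$, we have $C_2^{-1}\le\tilde F(\mu)/(g(\mu)+\tau_\mu)\le C_2$ for all $\mu\ge\mu_0$.*

*Proof.* Fix $\mu$, and write $w=w_\mu$ and $\tau=\tau_\mu$. Let $X,X',s$ be the sums of $\Phi^{\rm pil},g,f$ over $[\mu,\mu+w)$. Both $X$ and $X'$ are sums of independent $[0,1]$-valued variables, with means $s/4$ and $3s/4$.

Apply (4) with $t^2=11w\tau$. Except with probability $4e^{-11(L+w)}$, both $X+w\tau$ and $X'+w\tau$ are within numerical factors of $s+w\tau$. By (6) applied to $g$, and because $w\epsilon_\mu\le2$, the quantity $X'/w+\tau$ is within a numerical factor of $g(\mu)+\tau$. The failure probabilities sum over $\mu$ to $\mathcal O(Le^{-11L})$. □

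In the next three subsections, we condition on a pilot set and pilot counts for which the conclusion of Lemma 7 holds. We take the non-pilot symbols as our family and rename $g$ as $f$. Each symbol is now independently target, fit, or idle with probability $1/3$. The segments and weights are deterministic, and $C_2^{-1}F\le\tilde F\le C_2F$.

On inactive bins, $F(\mu)\le C_2K\tau_\mu$. An active bin $[i^2,(i+1)^2)$ contains a point with $f\ge1$, provided $K\ge2C_2$. By Lemma 5, that bin and its two neighbors then contain $i$ points with $f\ge1/e$. So the active indices $i$ sum to $\mathcal O(\Lambda)$, and there are $\mathcal O(\sqrt\Lambda)$ of them. Consequently,
$$\sum_Q\tau_a|Q|\lesssim\sum_{i\text{ active}}(i+L^{3/2})\lesssim\Psi.\tag{7}$$

### The Polynomial Fit

Let $\|g\|_W^2:=\sum_{\mu\in\mathbb Z}W(\mu)g(\mu)^2$. The expected error of the fit is governed by a Hilbert–Schmidt norm, for which the next lemma loses no logarithm.

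**Lemma 8.** *Let $W>0$ have finite moments and satisfy $|\nabla\log W|\le\gamma\le1$. On the polynomials of degree less than $r$, with the norm $\|\cdot\|_W$,*
$$\|\nabla\|_{\rm HS}\le2\gamma\sqrt r,\qquad\|\nabla\|_{\rm op}\le2\gamma\lceil\log_2r\rceil,\qquad W(\mu)P(\mu)^2\lesssim\gamma\log(2r)\|P\|_W^2.$$

*Proof.* The shift $UP(\mu)=P(\mu+1)$ has singular values in $[e^{-\gamma/2},e^{\gamma/2}]$. Hence $\|U-U^{-\top}\|_{\rm op}\le2\gamma$. In an orthonormal basis ordered by degree, $U$ is upper triangular with unit diagonal. Thus $\nabla$ is the strictly upper triangular part of $U-U^{-\top}$, which gives the first bound.

By repeated halving of the index set, this triangular part is a sum of $\lceil\log_2r\rceil$ matrices, each made of submatrices with disjoint rows and columns. This gives the second bound. The third follows from
$$\sup WP^2\le\sum|\nabla(WP^2)|\le(e^\gamma-1)\|UP\|_W^2+\|\nabla P\|_W\|UP+P\|_W.\qquad\square$$

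Fix a segment $Q$, and write $\tau=\tau_a$ and $m=\epsilon|Q|$. If $Q$ has $b$ bins, then $2b\sqrt a\le|Q|\le3b\sqrt a$. Therefore
$$2\sqrt L\le m\le12L,\qquad r\le13KL\le a/2,\qquad Q\subseteq[a,3a/2].$$
The length of a segment limits its height:
$$F(a)\lesssim\tau e^{C_1m}.\tag{8}$$
Indeed, if $b\ge\sqrt L$, then $m\ge2L$, while $f(a)\le e^L$. Otherwise the bin following $Q$ is inactive, and (8) follows from (6).

By (6), $\log F$ is $2C_1\epsilon$-Lipschitz on $[a/2,\infty)$. The definition of $W$ then gives $|\nabla\log W|\le K\epsilon\le1$ and
$$WF\gtrsim1\ \text{ on }Q,\qquad WF\lesssim e^{-\epsilon\,\mathrm{dist}(\cdot,Q)}\ \text{ on }\Omega,\qquad W(a+y)\lesssim\tau^{-1}e^{Km-K\epsilon|y|}\ \ (y\in\mathbb Z).\tag{9}$$

**Lemma 9.** *There is a polynomial $P_0$ of degree less than $r$ such that $R:=f\mathbb 1_\Omega-P_0$ satisfies*
$$\|R\|_W^2+\epsilon^{-2}\sum_{\mu\in Q}W(\mu)(\nabla R(\mu))^2\lesssim\tau\epsilon^{-1}e^{-m}.$$

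*Proof.* Take the Newton polynomial $P_0(a+y)=\sum_{j<r}\binom yj\nabla^jf(a)$. Put $\eta=C_0\sqrt{28K}\,\epsilon$ and $z=|y|+r$. Lemma 4 gives $|\nabla^jf(\nu)|\le\eta^jF(\nu+j)$ for $\nu\ge a/2$ and $j\le r$. For large $K$, we have $e^2\eta+2C_1\epsilon\le K\epsilon/8$.

Suppose $a+y\in\Omega$. The Newton remainder is at most $|\binom yr|$ times the largest absolute $r$th difference of $f$ within the interval spanned by $a+y$ and the nodes. Using $s^r/r!\le e^{-2r}e^{e^2s}$,
$$|R(a+y)|\le\frac{(\eta z)^r}{r!}F(a)e^{2C_1\epsilon z}\le F(a)e^{-2r+K\epsilon z/8}\le F(a)e^{-r+K\epsilon|y|/4}.\tag{10}$$
The polynomial $\nabla P_0$ is the Newton polynomial of $\nabla f$ with $r-1$ nodes. On $Q$, the same calculation bounds $|\nabla R|$ by $e^2\eta$ times the right side of (10).

Now suppose $a+y\notin\Omega$. Summing the terms of $P_0$ gives $|R(a+y)|\le F(a)e^{K\epsilon z/8}$. Here $K\epsilon|y|/8\ge K^2L/16\ge2r$, so the final bound in (10) still holds.

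By (8) and (9), the quantity in the lemma is at most a constant times
$$\tau e^{(2C_1+K)m-2r}\sum_{y\in\mathbb Z}e^{-K\epsilon|y|/2}\lesssim\tau\epsilon^{-1}e^{-m}.\qquad\square$$

Let $u:=\nabla f/F$ on the segments, and $u:=0$ elsewhere.

**Lemma 10.** *The sum $\sum_{\mu\ge\mu_0}(\mu+1)f(\mu)(\hat u(\mu)-u(\mu))^2$ is controlled.*

*Proof.* On a segment, put $h=\hat P-f$. By (6), $u$ lies in the clipping interval. We claim that
$$|\hat u-u|\lesssim(|\nabla h|+\epsilon|h|)/F.$$
If $|h|\le F/2$, this follows by subtracting the two ratios, whose denominators differ by at most $|h|$. Otherwise it follows from $|\hat u-u|\le K\epsilon$. By (9), the segment therefore contributes at most a constant times
$$\sum_{\mu\in Q}W(\mu)\big(a(\nabla h(\mu))^2+Lh(\mu)^2\big).\tag{11}$$

Let $\Pi$ be the $W$-orthogonal projection onto polynomials of degree less than $r$. Define $Tg:=(\sqrt a\,\nabla\Pi g,\sqrt L\,\Pi g)$, with the $W$-norm in both coordinates. Let $\delta_\mu$ be the indicator of $\mu$. Lemma 8 gives
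$$\|T\|_{\rm HS}^2\lesssim Lr\lesssim\tau|Q|,\qquad\|T\|_{\rm op}^2\lesssim L\log^2(2L),\qquad\|T\delta_\mu\|^2\lesssim L\epsilon\log^3(2L)\,W(\mu).\tag{12}$$
The last bound uses $\|\Pi\delta_\mu\|_W=\sup_{\|P\|_W=1}W(\mu)P(\mu)$.

Let $\zeta=(3\Phi^{\rm fit}-f)\mathbb 1_\Omega$. On $\Omega$, we have $h=\Pi\zeta+\Pi R-R$. By Lemma 9 and $\|T\|_{\rm op}^2\lesssim Lr$, the quantity (11) is at most a constant times
$$\|T\zeta\|^2+Lr\tau\epsilon^{-1}e^{-m}\lesssim\|T\zeta\|^2+\tau|Q|,$$
where we used $L\le m^2$. In view of (7), it remains to control $\|\xi\|^2$, where $\xi:=(T_Q\zeta_Q)_Q$ collects all segments.

The vector $\xi$ is the centered sum of the independent vectors
$$\xi_x:=3\cdot\mathbb 1_{x\text{ fit}}\,\big(\mathbb 1_{N_x\in\Omega_Q}T_Q\delta_{N_x}\big)_Q .$$
The functions $\delta_\mu/\sqrt{W(\mu)}$ form an orthonormal basis, and $f\lesssim1/W$ on $\Omega$. Hence
$$\mathbb E\|\xi\|^2\le3\sum_Q\sum_{\mu\in\Omega_Q}f(\mu)\|T_Q\delta_\mu\|^2\lesssim\sum_Q\|T_Q\|_{\rm HS}^2\lesssim\Psi.$$

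For the tail, fix $\mu$. The segments with $\mu\in\Omega_Q$ are disjoint, have $\epsilon\asymp\epsilon_\mu$, and have length at least $1/\epsilon$. So (9) implies
$$\sum_{Q:\,\mu\in\Omega_Q}W_Q(\mu)\lesssim1/F(\mu)\le1/(L\epsilon_\mu).\tag{13}$$
By (12) and (13), $\|\xi_x\|^2\lesssim\log^3(2L)$. For a unit vector $v=(v_Q)_Q$, put $g_Q=T_Q^*v_Q$. Cauchy–Schwarz and (13) give
$$\sum_x\mathbb E\langle\xi_x,v\rangle^2=3\sum_\mu f(\mu)\Big(\sum_{Q:\,\mu\in\Omega_Q}W_Q(\mu)g_Q(\mu)\Big)^2\lesssim\sum_Q\|g_Q\|_{W_Q}^2\lesssim L\log^2(2L).$$
Lemma 1(a) with $t=10L$ now shows that $\|\xi\|^2\lesssim\Psi+L^2\log^3(2L)\lesssim B$, except with probability $e^{-10L}$. □

### Large Multiplicities

**Lemma 11.** *The sum $\sum_{\mu\ge\mu_0}\mathrm{kl}(S^{\rm tar}_\mu,\hat S^{\rm tar}_\mu)$ is controlled.*

*Proof.* We drop the superscript. Let $\mathbb 1_x^\mu$ indicate that $x$ is a target and $N_x=\mu$. Define
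$$u^*:=\mathbb 1_{f\ge1}\frac{\nabla f}{f},\qquad y_x(\mu):=\frac{\lambda_x-(\mu+1)(1+u^*(\mu))}{\sqrt{\mu+1}}.$$
By (6), $|u^*(\mu)|\le2C_1\epsilon_\mu$. Since $\hat u\ge-1/2$, inequality (2) shows that whenever $\Phi_\mu>0$,
$$\mathrm{kl}(S_\mu,\hat S_\mu)\le\frac{4}{\Phi_\mu}\Big(\sum_xy_x(\mu)\mathbb 1_x^\mu\Big)^2+4\Phi_\mu z_\mu,\qquad z_\mu:=(\mu+1)(\hat u(\mu)-u^*(\mu))^2\lesssim L.\tag{14}$$

*The second term.* We have $(\mu+1)f(u-u^*)^2\lesssim I\tau_\mu^2/F^2$. On active bins, at points with $f\ge1$, the two sides are equal. Elsewhere, $F\lesssim\tau_\mu$ and $|u-u^*|\le|\nabla f|/f$. Lemmas 6 and 10 therefore show that $\sum_\mu f(\mu)z_\mu$ is controlled.

Condition on the roles and on the fit counts. Then $\sum_\mu\Phi_\mu z_\mu$ is a sum over the target symbols of independent $[0,CL]$-valued variables, and its mean is at most $\sum_\mu f(\mu)z_\mu$. By (4), it is at most $2\sum_\mu f(\mu)z_\mu+\mathcal O(L^2)$, except with probability $e^{-10L}$. So it is controlled.

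*The first term.* Let $\bar y_x(\mu)$ equal $y_x(\mu)$ for typical pairs and zero otherwise. Then $|\bar y_x(\mu)|\le b$ for some $b\lesssim\sqrt L$. Put
$$Y_\mu:=\sum_x\bar y_x(\mu)\mathbb 1_x^\mu,\qquad Z_\mu:=\frac{Y_\mu^2}{\Phi_\mu+f(\mu)/L},\qquad Z:=\sum_{\mu\ge\mu_0}Z_\mu.$$
By (4), $\Pr(\Phi_\mu<f(\mu)/12)\le e^{-f(\mu)/12}$. At most $e^L$ indices $\mu\ge\mu_0$ have $f(\mu)>132L$. Thus, with probability $1-\mathcal O(e^{-10L})$, all pairs $(x,N_x)$ are typical, and $f(\mu)/L\lesssim\Phi_\mu$ whenever $\Phi_\mu>0$. On this event, the first terms in (14) sum to $\mathcal O(Z)$. It suffices to control $Z$.

Let $V^*(\mu):=\sum_x\pi_{\lambda_x}(\mu)y_x(\mu)^2=V(\mu)+I(\mu)\mathbb 1_{f(\mu)<1}$. We claim that
$$\mathbb EZ_\mu\lesssim V^*(\mu)/(1+f(\mu)).$$
Cauchy–Schwarz gives $Z_\mu\le\sum_xy_x(\mu)^2\mathbb 1_x^\mu$, which settles the case $f(\mu)<1$.

If $f(\mu)\ge1$, then $\sum_x\pi_{\lambda_x}(\mu)y_x(\mu)=0$. Applying Cauchy–Schwarz to the atypical pairs gives $(\mathbb EY_\mu)^2\le e^{-10L}V^*(\mu)$, and so $\mathbb EY_\mu^2\le V^*(\mu)$. The event $\Phi_\mu\ge f(\mu)/12$ therefore contributes at most $12V^*(\mu)/f(\mu)$ to $\mathbb EZ_\mu$. Conditioning on $\mathbb 1_x^\mu=1$ makes $\Phi_\mu$ stochastically larger, so the complementary event contributes at most $V^*(\mu)e^{-f(\mu)/12}$. The claim follows, and Lemma 6 gives $\mathbb EZ\lesssim\Lambda$.

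For the tail, write
$$Z=\max_h\sum_{\mu\ge\mu_0}\Big(\sum_x\mathbb 1_x^\mu\big(2h_\mu\bar y_x(\mu)-h_\mu^2\big)-\frac{f(\mu)}Lh_\mu^2\Big).$$
The maximizer satisfies $|h_\mu|\le b$ and $Z=\sum_\mu(\Phi_\mu+f(\mu)/L)h_\mu^2$. A symbol at multiplicity $\mu$ contributes at most $3b|h_\mu|$ in absolute value. Resample the role and count of one symbol while keeping $h$ fixed. This gives
$$\sum_x\mathbb E'(Z-Z'_x)_+^2\le18b^2\sum_\mu(\Phi_\mu+f(\mu))h_\mu^2\le18b^2LZ.$$
By Lemma 1(b), $Z\lesssim\Lambda+L^3$ except with probability $e^{-10L}$. □

### Small Multiplicities

**Lemma 12.** *The sum $\sum_{\mu<\mu_0}\mathrm{kl}(S^{\rm tar}_\mu,\hat S^{\rm tar}_\mu)$ is controlled.*

*Proof.* When all pairs $(x,N_x)$ are typical, only symbols with $\lambda_x\le b:=(\sqrt{\mu_0}+7\sqrt L)^2\lesssim L$ affect this sum. We may therefore delete the others.

Then $S^{\rm tar}_\mu$ and $(\mu+1)\Phi^{\rm tar}_{\mu+1}$ are sums of independent $[0,b]$-valued variables, and they have the same mean. Each of the two sequences is negatively associated over $\mu$. Put $\Delta_\mu=(S^{\rm tar}_\mu)^{1/2}-(\hat S^{\rm tar}_\mu)^{1/2}$. By (4), $\mathbb E\Delta_\mu^4\lesssim L^2$. By (5), $\sum_{\mu<\mu_0}\Delta_\mu^2\lesssim L^2$ with probability $1-\mathcal O(e^{-10L})$.

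By (2), the loss is at most $\sum_{\mu<\mu_0}(8\Delta_\mu^2+2\Delta_\mu^4/L)$. This has mean $\mathcal O(L^2)$, and it is $\mathcal O(L^3)$ on the preceding event. □

### Final Estimator

We return to a sample of fixed size $n$. From now on, $f$ is the Poisson expected profile of the full family $(np_x)_x$, and $\Lambda=1+\sum_{\mu\ge1}\min\{1,f(\mu)\}$.

**Lemma 13.** *If $L\le\log n+3$ is admissible, then $n\,\tilde\ell(p,\hat p^L)$ is controlled.*

*Proof.* The claim is trivial for bounded $n$, so let $n$ be large. Call $x$ *heavy* if $p_x>n^{-1/5}$, and let $m\le n^{1/5}$ be the number of heavy symbols. Their expected profile is everywhere at most $mn^{-2/5}\le1$, so $m\le2\Lambda$.

By (5), except with probability $2e^{-10L}$,
$$\sum_{x\text{ heavy}}(\sqrt{N_x}-\sqrt{\lambda_x})^2\le4(m+10L).$$
On this event, every heavy symbol has $N_x\ge\lambda_x/2\ge n^{4/5}/2$. By (1), deleting the heavy symbols then changes no segment and no fit, and each of them adds exactly $N_x+1$ to $\hat S_{N_x}$. Moreover, (2) gives $\sum_{x\text{ heavy}}\mathrm{kl}(\lambda_x,N_x+1)\lesssim\Lambda+L$.

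By (3) and subadditivity, it remains to control $\sum_\mu\mathrm{kl}(S^{\rm tar}_\mu,\hat S^{\rm tar}_\mu)$ for one round run without the heavy symbols. Under Poisson sampling, this follows from Lemmas 7, 11, and 12.

Given the coloring, this sum depends only on the counts of symbols that are neither heavy nor idle. By Hoeffding's inequality, their total probability exceeds $7/8$ with probability at most $\exp(-n^{1/5}/32)\lesssim e^{-10L}$. For every other coloring, Lemma 2 bounds the density of the fixed-size law by a constant. □

To finish, note that $L=\lceil\log n\rceil$ is admissible, because $\sum_{\mu\ge1}f(\mu)\le n$. So $n\tilde\ell\lesssim\Lambda+\log^3n$ with probability $1-\mathcal O(n^{-10})$.

Under Poisson sampling, the indicators $\mathbb 1_{\Phi_\mu>0}$ are negatively associated, with means at least $1-e^{-f(\mu)}\ge\frac12\min\{1,f(\mu)\}$. Hence
$$\mathbb E_{\rm Poi}\,e^{-D_\Phi}\le e^{-(\Lambda-1)/4}.\tag{15}$$
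Markov's inequality and Lemma 2 give $\Lambda\le1+4D_\Phi+44\log n$ with probability $1-\mathcal O(n^{-10})$. This proves Theorem 1. □

## 5 Proof of Theorem 2

**Proof sketch** The data-driven $\hat L$ is almost always one of three admissible values, and Lemma 13 applies to each. A crude moment bound handles the remaining event.

### The Smallest Admissible Parameter

Let $d=\mathbb E[D_\Phi]\ge1$. Order the symbols, and single out the first one at which the cumulative probability exceeds $1/2$. This splits $[k]$ into a singleton and two sets of probability at most $1/2$. Lemma 2 applies to both sets.

One of the two sets has an expected profile $g$ with $\sum_{\mu\ge1}\min\{1,g(\mu)\}\ge(\Lambda-2)/2$. Applying (15) and Lemma 2 to that set gives $e^{-d}\le\mathbb Ee^{-D_\Phi}\le Ce^{-(\Lambda-2)/8}$. Hence $\Lambda\lesssim d$.

Let $L_*$ be the smallest admissible integer. All larger integers are admissible, and $L_*\le\lceil\log\min\{n,k\}\rceil$. Put $s=\lceil\Lambda\rceil$. If $f(\mu)\ge e^{s/2}$ for some $\mu\ge2s$, then Lemma 5 produces $s$ positive indices with $f\ge1$, contradicting the definition of $\Lambda$. Thus $\sum_{\mu\ge2s}f(\mu)\le e^{s/2}\Lambda\le e^{2s}$, and $2s$ is admissible. We conclude that
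$$L_*\lesssim\min\{d,\log n,\log k\},\qquad\text{so}\qquad\Psi\lesssim\psi(d)\ \text{ for }L_*\le L\le L_*+2.\tag{16}$$

Let $X=\sum_xg_x(N_x)$ with $0\le g_x\le1$. Apply (4) and Lemma 2 to the two sets, and use the triangle inequality in $\mathbb R^3$. For fixed-size samples, this gives
$$\Pr\big(|\sqrt X-\sqrt{\mathbb E_{\rm Poi}X}|\ge t\big)\le Ce^{-ct^2}.\tag{17}$$
If $\hat L<L_*$, then $H_{L_*-1}\le e^{L_*-2}$, although its Poisson mean exceeds $e^{L_*-1}$. If $\hat L>L_*+j$ with $j\ge2$, then $H_{L_*}>e^{L_*+j-1}$, although its Poisson mean is at most $e^{L_*}$. By (17), these events have probabilities at most $C\exp(-ce^{L_*})$ and $C\exp(-ce^{L_*+j})$. Therefore
$$\Pr(\hat L\notin[L_*,L_*+2])\lesssim e^{-10L_*},\qquad\mathbb Ee^{8\hat L}\lesssim e^{8L_*}.\tag{18}$$

### The Exceptional Event

Write $\|\cdot\|_q$ for the $L^q$ norm of a random variable. Let $\Gamma:=\max_x|\sqrt{N_x}-\sqrt{\lambda_x}|$. Lemmas 2 and 3 for the two sets, and (4) for the singleton, give $\|\Gamma^4\|_4\lesssim L_*^2$.

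Let $\Delta_\mu$ be the value of $\sqrt{S_\mu}-\sqrt{(\mu+1)\Phi_{\mu+1}}$ computed from the symbols with $\lambda_x<L_*$. The two sums have equal Poisson means, and their summands are at most $L_*(\mu+1)$. By (17), $\|\Delta_\mu^4\|_4\lesssim L_*^2(\mu+1)^2$. Hence $\Xi:=\sum_{\mu\ge0}\Delta_\mu^4/(\mu+1)^4$ satisfies $\|\Xi\|_4\lesssim L_*^2$.

Now run the estimator with $L=\hat L$. At most $e^{\hat L}$ symbols have $N_x\ge\mu_0$. For each of them, the square root of $(N_x+1)(1+\hat u(N_x))$ is within $\mathcal O(\hat L^{1/2})$ of $\sqrt{N_x}$. By (2) and subadditivity, they contribute $\mathcal O(e^{\hat L}(\hat L^2+\Gamma^4))$ to (3).

At most $2e^{L_*}$ symbols have $\lambda_x\ge L_*$. So for each $\mu<\mu_0$,
$$\mathrm{kl}(S_\mu,\hat S_\mu)\lesssim\Delta_\mu^4+e^{2L_*}(\hat L^2+\Gamma^4).$$
Altogether, $n\tilde\ell(p,\hat p^{\hat L})\lesssim e^{2\hat L+2L_*}(1+\Gamma^4+\Xi)$. Hölder's inequality and (18) give $\|n\tilde\ell(p,\hat p^{\hat L})\|_2\lesssim e^{5L_*}$.

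Consider the event that $\hat L\notin[L_*,L_*+2]$, or that $n\tilde\ell(p,\hat p^L)>C(\Lambda+L^3)$ for one of these three values of $L$. By (18) and Lemma 13, it has probability $\mathcal O(e^{-10L_*})$. By Cauchy–Schwarz, it contributes $\mathcal O(1)$ to $n\tilde r_n$. Its complement contributes $\mathcal O(\psi(d))$, by Lemma 13 and (16). This proves Theorem 2. □

## 6 Proof of Theorem 3

**Proof sketch** The two terms of $\psi$ have different sources. The term $d$ comes from symbols that are alone at their multiplicity. The other term comes from a large group of symbols whose expected profile oscillates in an unknown way.

Take any prior on distributions with $\mathbb E[D_\Phi]\le d$, and relabel the alphabet uniformly at random. The Bayes estimator is the posterior mean, which is natural by symmetry. Revealing the relabeling can only help in estimating $(S_\mu)_\mu$. It therefore suffices to lower-bound, under the original prior,
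$$\inf_{\hat S}\ \mathbb E\sum_\mu\mathrm{kl}(S_\mu,\hat S_\mu),\tag{19}$$
where $\hat S$ ranges over all nonnegative functions of the counts.

Both priors below choose intensities $\lambda_1,\dots,\lambda_m$ and give the remaining probability to one extra symbol. In both, $A$ is a large absolute constant. The function $\lambda\mapsto\pi_\lambda(\mu)$ is unimodal with integral one. So on any grid with spacing $w$ and smallest point $\lambda_{\min}$,
$$\sum_\lambda\pi_\lambda(\mu)\le1/w+\lambda_{\min}^{-1/2}.\tag{20}$$

### Isolated Symbols

This part is a version of the bound in [2], adapted to the constraint $\mathbb E[D_\Phi]\le d$. Let $m=\max\{1,\lfloor d/A\rfloor\}$ and
$$\lambda_x=A(m+x)+\sigma_x\sqrt{Am}/4,$$
with independent uniform bits $\sigma_x\in\{0,1\}$. Then $D_\Phi\le m+1\le d\le k$. For $n\ge A^2$, we also have $\sum_x\lambda_x\le3Am^2\le6n/A$.

Flipping one bit changes $p$ by at most $1/(8n)$ in $\chi^2$-divergence. By Pinsker's inequality, every test of that bit errs with probability at least $3/8$. The two values of $\sqrt{\lambda_x}$ differ by at least $1/14$. Hence $|\hat S_{N_x}^{1/2}-\lambda_x^{1/2}|\ge1/28$ with probability at least $3/8$.

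By (20) and Lemma 2, symbol $x$ shares its multiplicity with another of the $m$ symbols with probability $\mathcal O(A^{-1/2})$. It ties with the extra symbol with probability at most $12/A$, by Markov's inequality. For large $A$, it is alone with probability at least $7/8$, and then $S_{N_x}=\lambda_x$. By (2), the quantity (19) is $\Omega(m)=\Omega(d)$.

### Oscillating Profiles

In this subsection, let $L=\min\{d,\log n,\log k\}$. The preceding bound suffices if $L$ is bounded or $d>L^3$. So assume that $L$ is large and $d\le L^3$. Put
$$a=\lfloor d/20\rfloor,\qquad w=\lceil A\sqrt{a/L}\rceil,\qquad m=\lceil e^{L/100}\rceil.$$
Then $L/21\le a\le L^3$ and $A/5\le w\le\sqrt a$.

Let $\mathcal T=w\mathbb Z\cap[a,9a]$ and $\mathcal R=\{2a,\dots,8a\}$. For $v:\mathcal T\to\mathbb R$ supported in $[4a,5a]$, define $q_v$ and $\phi_v$ by
$$q_v:=\frac1{|\mathcal T|}\sum_{\lambda\in\mathcal T}(1+v_\lambda)\pi_\lambda=q_0\,(1+\phi_v),\qquad\text{and let}\quad\|\phi\|^2:=\frac1a\sum_{\mu\in\mathcal R}\phi(\mu)^2.$$
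The map $v\mapsto\phi_v$ is linear, and $|\phi_v|\le\|v\|_\infty$.

On $\mathcal R$, we have $q_0\asymp1/a$. The upper bound follows from (20). For the lower bound, at least $\sqrt a/w$ grid points lie within $\sqrt a$ of $\mu$, and each has $\pi_\lambda(\mu)\gtrsim a^{-1/2}$ by Stirling's formula.

**Lemma 14.** *We have $\|v\|_\infty\le e^{L/1000}\|\phi_v\|$ and $\sum_{\mu\ge0}q_0(\mu)\phi_v(\mu)^2\lesssim\|\phi_v\|^2$.*

*Proof.* The Poisson generating function gives
$$\frac1{|\mathcal T|}\sum_\lambda v_\lambda e^{\mathrm i\omega\lambda}=\sum_\mu q_0(\mu)\phi_v(\mu)(1+\mathrm i\omega)^\mu.$$
Fourier inversion on $|\omega|\le\pi/w$ yields
$$\|v\|_\infty\le|\mathcal T|\sum_\mu q_0(\mu)|\phi_v(\mu)|e^{5\mu/w^2}.$$
For $N\sim\mathrm{Poi}(\lambda)$ with $\lambda\in[4a,5a]$, inequality (4) gives $\Pr(N\notin\mathcal R)\le2e^{-a/3}$. For large $A$, Cauchy–Schwarz then gives $\mathbb E[e^{5N/w^2}\mathbb 1_{N\notin\mathcal R}]\le2e^{-a/7}$.

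The terms outside $\mathcal R$ thus total at most $2|\mathcal T|e^{-a/7}\|v\|_\infty\le\|v\|_\infty/2$. The terms inside total at most $Cae^{40L/A^2}\|\phi_v\|$. This proves the first claim for large $A$ and $L$. In the second claim, the terms outside $\mathcal R$ total at most $2e^{-a/3}\|v\|_\infty^2\lesssim\|\phi_v\|^2$. □

To force oscillation, require that $\sum_\lambda v_\lambda=0$ and that $\phi_v$ vanish at the points $2a,\,2a+12w,\,2a+24w,\dots$ of $\mathcal R$. These are at most $a/(2w)+2$ linear constraints on at least $a/w-1$ variables. They leave a space of dimension $r$, where $a/(3w)\le r\le a$. On this space, Cauchy–Schwarz from the nearest zero on the left gives
$$\sum_{2a\le\mu<8a}(\nabla\phi_v(\mu))^2\ge\frac{a\|\phi_v\|^2}{(12w)^2}.\tag{21}$$

Let $\rho^2=\kappa r/m$ for a small constant $\kappa>0$. By a volume comparison, the ball $\|\phi_v\|\le\rho$ in this space contains $2^r$ points at pairwise distance at least $\rho/2$. By Lemma 14, each has $\|v\|_\infty\le1/2$.

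The prior picks one of these points $v$ uniformly. It then draws $\lambda_1,\dots,\lambda_m$ independently from $\mathcal T$, with probabilities $(1+v_\lambda)/|\mathcal T|$. Every resulting distribution is allowed: we have $m+1\le k$ and $\sum_x\lambda_x\le9am\le n^{1/4}$, and (4) gives $\mathbb E[D_\Phi]\le16a+1+me^{-a}\le d$.

Under Poisson sampling and given $v$, the counts $N_1,\dots,N_m$ are i.i.d. with law $q_v$. By Lemma 14, their mutual information with $v$ is at most $Cm\rho^2=C\kappa r$. For small $\kappa$, Fano's inequality shows that every guess of $v$ errs with probability at least $1/2$.

Given $v$ and $N_x=\mu$, the mean of $\lambda_x$ is $\theta_v(\mu):=(\mu+1)q_v(\mu+1)/q_v(\mu)\ge a$, and
$$\log\theta_v=\log\theta_0+\nabla\log(1+\phi_v).$$
For distinct points $v,v'$, inequality (21) shows that $\nabla(\phi_v-\phi_{v'})$ has Euclidean norm at least $\sqrt a\,\rho/(24w)$ on $[2a,8a)$. Since $|\log(1+\phi)-\phi|\le\phi^2$, the nonlinear remainder has norm at most $4a\rho^2$. This is negligible, because $\rho$ is exponentially small in $L$. Hence
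$$\sum_{\mu\in\mathcal R}\big(\sqrt{\theta_v(\mu)}-\sqrt{\theta_{v'}(\mu)}\big)^2\gtrsim a^2\rho^2/w^2.\tag{22}$$

Let $\mathcal E$ be the event that $N:=\sum_{x\le m}N_x\le\sqrt n$ and that $\Phi_\mu\ge cm/a$ for all $\mu\in\mathcal R$. For small $c$, its Poisson probability is at least $3/4$, by Markov's inequality and (4). On $\mathcal E$, the extra symbol has multiplicity outside $\mathcal R$. Also, with $s=\sum_{x\le m}\lambda_x$, the density of the fixed-size law with respect to the Poisson law is
$$\frac{n!}{(n-N)!\,n^N}\Big(1-\frac sn\Big)^{n-N}e^s\ge\frac14.$$
Apply Jensen's inequality given $v$ and the counts, and then (2). For every $\hat S$, the expectation in (19) is at least
$$\frac14\,\mathbb E_{\rm Poi}\Big[\mathbb 1_{\mathcal E}\sum_{\mu\in\mathcal R}\Phi_\mu\Big(\sqrt{\theta_v(\mu)}-\sqrt{\hat S_\mu/\Phi_\mu}\Big)^2\Big].$$
Guess $v$ by the vector $\sqrt{\theta_v}$ nearest to $(\hat S_\mu/\Phi_\mu)^{1/2}$ on $\mathcal R$. With probability at least $1/4$, the event $\mathcal E$ holds and this guess is wrong. By (22), the last display is at least a constant times
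$$\frac ma\cdot\frac{a^2\rho^2}{w^2}\gtrsim\frac{a^2}{w^3}\asymp\sqrt d\,L^{3/2}.$$
Together with the bound $\Omega(d)$, this proves Theorem 3. □

## 7 Proof of Corollary 1

For (a), note that $\psi(d)/d\le1+\log\min\{n,k\}$, so Theorem 2 gives the upper bound. Theorem 3 with $d=\max\{2,\log\min\{n,k\}\}$ gives the lower bound.

For (b), mix the given estimator with the uniform distribution on $[n]$, giving the latter weight $1/n$. This raises the loss by at most $2/n$ and caps it at $2\log n$. The new estimator satisfies $n\tilde r_n\le C'\mathbb E[D_\Phi]+A_n+3$. For a fixed $\gamma>0$ and large $n$, Theorem 3 with $d=\gamma\log^3n$ gives
$$A_n+3\ge(c\sqrt\gamma-C'\gamma)\log^3n.$$
Choosing $\sqrt\gamma=c/(2C')$ completes the proof. □
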